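# How Many Bootstrap Replications Does the Bolasso Need? A Phase Transition at $p=n^e$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bolasso runs the Lasso on $m$ bootstrap samples and keeps the variables that every run selects. We ask how large $m$ has to be when there are $p=n^\alpha$ Gaussian covariates, $\alpha>1$, and the regularization parameter is zero or negligible, so that each run fits the noise. Under a strict form of the usual consistency condition, a bounded number of replications recovers the model if and only if $\alpha>e$. The threshold is then $m=\alpha/(\alpha-e)$ for all short-range correlations between covariates; in particular, two replications suffice when $\alpha>2e$. For $\alpha<e$, a power of $n$ is needed, and for independent covariates its exponent is $(\sqrt{(e-1)\alpha}-\sqrt{e(\alpha-1)})^2$. In that range unanimity is essential: every fixed voting threshold below 100% fails. The results hold up to the sharp sparsity limit of the method, and follow from a coordinatewise description of polynomially many bootstrap estimates at once.

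## 1 Introduction

The Bolasso (Bach, 2008) intersects the supports of $m$ bootstrap Lasso estimates. For a fixed number $p$ of variables and a regularization parameter $\mu=\mu_0n^{-1/2}$, it is model consistent when $m$ grows at a suitable rate. This holds even when the consistency condition of the Lasso (Zhao & Yu, 2006) fails. Bach (2009) extends the guarantee for bootstrapping pairs to $n\gtrsim p^6$. For $p>n$ he analyzes a different, two-step procedure, and reports simulations in which bootstrapping pairs alone fails.

When $p$ is much larger than $n$, the choice $\mu_0n^{-1/2}$ is too small to reject noise, and the Lasso behaves like its limit $\mu\to0$, basis pursuit. Each run then selects a number of irrelevant variables of order $n$, and only the intersection can remove them. With $\mu=0$, the number of replications is the only parameter left. How large must it be?

In this paper, we answer this question for $p=n^{\alpha+o(1)}$. Adding irrelevant variables turns out to *reduce* the number of replications needed, which drops from a power of $n$ to a constant at $\alpha=e$. The reason is that a bootstrap sample contains a fraction $\rho=1-1/e$ of the observations. We show that each run selects the variables whose score exceeds $\sqrt{2\log(p/n)}$, up to local interactions, and that the scores of two runs have correlation $\rho$. The part of the score common to all runs is at most $\sqrt{2\rho\log p}$. It stays below the selection level exactly when $p>n^{1/(1-\rho)}=n^e$. For smaller $p$, some irrelevant variables are selected by almost every run, and one must wait for a rare replication that drops them.

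Several lines of work are close to ours.

- Obuchi and Kabashima (2019) compute bootstrap selection probabilities by statistical physics methods, and Koriyama et al. (2024) obtain the joint asymptotics of estimators fitted on overlapping subsamples, with applications to basis pursuit. Both take $p\asymp n$ and describe typical coordinates, whereas exact recovery depends on the most extreme coordinates and replications.
- Meinshausen and Bühlmann (2010), Shah and Samworth (2013) and Beinrucker et al. (2016) bound the number of false selections from above, using disjoint subsamples.
- Wang et al. (2022) find the exact prediction risk of a single basis pursuit estimate.
- Support recovery from noisy basis pursuit has been obtained by thresholding (Saligrama & Zhao, 2011) and by adding noise columns (Moscoso et al., 2020; Descloux & Sardy, 2021).

To our knowledge, no sharp threshold on the number of replications was known.

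Section 2 describes the individual bootstrap estimates, Section 3 counts the variables that survive their intersection, and Section 4 gives examples. Proofs are in Appendix A.

**Notations.** Population quantities are in boldface. We write $\|\cdot\|$ for the Euclidean norm and $\mathsf e_j$ for the $j$-th basis vector. The design $X$ has rows $x_i$ and columns $X_j$. A bound $F\le n^{\psi+o(1)}$ on a random variable means that, for each $\delta>0$, $F\le n^{\psi+\delta}$ with probability tending to one, and similarly for lower bounds.

## 2 Asymptotic Analysis of the Bootstrapped Lasso at the End of the Path

### 2.1 Assumptions

All quantities may depend on $n$, except the constants $K,\alpha,\theta,c,\kappa_0$.

**(A1)** The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\mathbf Q)$, and $y=X\mathbf w+\varepsilon$, with $\mathbf w\ne0$, $\sigma>0$ and $\varepsilon\sim N(0,\sigma^2I)$ independent of $X$.

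**(A2)** $\mathbf Q_{jj}=1$, $|\mathbf Q_{jl}|\le K|j-l|^{-4}$ for $j\neq l$, and every row of $\mathbf\Theta=\mathbf Q^{-1}$ has $\ell_1$-norm at most $K$.

This covers independent covariates, autoregressive covariates, and well-conditioned blocks of bounded size. The eigenvalues of $\mathbf Q$ are bounded above, and bounded below by $1/K$.

Let $\mathbf J$ be the support of $\mathbf w$, $r=|\mathbf J|$ and $\mathbf s=\operatorname{sign}(\mathbf w)$. Let $\mathcal Z=\{z\in[-1,1]^p: z_{\mathbf J}=\mathbf s_{\mathbf J}\}$, and let $\mathbf z$ minimize $z^\top\mathbf\Theta z$ over $\mathcal Z$. Put
$$\mathbf v=\mathbf\Theta\mathbf z,\qquad \mathbf r=\mathbf z^\top\mathbf\Theta\mathbf z,\qquad t=\sqrt{2\log(p/n)}.$$
The effective sparsity $\mathbf r$ is of the order of $r$, and equals $r$ if $\mathbf Q=I$.

**(A3)** $\log p/\log n\to\alpha\in(1,\infty)$ and $\theta_n:=t^2\mathbf r/n\to\theta\in[0,\infty)$.

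**(A4)** $\min_{j\in\mathbf J}|\mathbf w_j|\gg\sigma\sqrt{(\log n)/n}\gg\mu\ge0$.

For fixed $\sigma$, this allows both $\mu=0$ and $\mu=\mu_0n^{-1/2}$.

### 2.2 Lasso Estimation

Each replication draws $\lfloor cn\rfloor$ observations with replacement. The Bolasso has $c=1$, and we set $\rho=1-e^{-c}$. If observation $i$ is drawn $W_i^k$ times in replication $k$, then $\hat w^k$ is any solution of
$$\min_w\ \frac1{2n}\sum_iW_i^k(y_i-x_i^\top w)^2+\mu\|w\|_1. \tag{1}$$
For $\mu=0$, we mean that $\hat w^k$ minimizes $\|w\|_1$ among the vectors that fit the drawn observations exactly.

We compare (1) with the local problem of fixed-dimensional Lasso theory (Knight & Fu, 2000; Bach, 2008). For $q\in\mathbb R^p$, let
$$\Delta(q)=\arg\min_\Delta\ \tfrac12\Delta^\top\mathbf Q\Delta-q^\top\Delta+\Omega(\Delta),\qquad \Omega(\Delta)=\mathbf s_{\mathbf J}^\top\Delta_{\mathbf J}+\|\Delta_{\mathbf J^c}\|_1,$$
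and $z(q)=q-\mathbf Q\Delta(q)$. This pair is characterized by
$$\mathbf Q\Delta+z=q,\qquad z\in\mathcal Z,\qquad z^\top\Delta=\Omega(\Delta). \tag{2}$$
Hence $z(q)$ is the projection of $q$ on $\mathcal Z$ for the norm $\|b\|_{\mathbf\Theta}=(b^\top\mathbf\Theta b)^{1/2}$. In particular, $z(0)=\mathbf z$ and $\Delta(0)=-\mathbf v$.

The usual consistency condition is
$$\kappa:=\|\mathbf Q_{\mathbf J^c\mathbf J}\mathbf Q_{\mathbf J\mathbf J}^{-1}\mathbf s_{\mathbf J}\|_\infty\le1 .$$
It holds if and only if $\mathbf v_{\mathbf J^c}=0$, and then $\|\mathbf z_{\mathbf J^c}\|_\infty=\kappa$.

### 2.3 Joint Behavior of the Replications

**Proposition 1.** *Assume (A1–4), $\theta<\rho$ and $\log m=O(\log n)$. On an enlarged probability space, there are a copy $\tilde X$ of $X$, a vector $\eta\sim N(0,I_n/(\rho n))$ and i.i.d. Bernoulli$(\rho)$ variables $B_i^k$, all independent, with the following property. Put*
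$$\tau^k=\frac1t\sum_iB_i^k\eta_i\tilde x_i,\qquad \bar\mu=\frac{\sigma t}{\sqrt{n(\rho-\theta_n)}}.$$
*For each $\delta>0$, with probability tending to one, for all $k\le m$, we have $\operatorname{sign}(\hat w^k_{\mathbf J})=\mathbf s_{\mathbf J}$ and*
$$\hat w^k=\mathbf w+\bar\mu\,\Delta(q^k)\quad\text{for some }q^k\text{ with }\|q^k-\tau^k\|_\infty\le\delta.$$

Thus interpolation creates its own regularization parameter $\bar\mu$, and the replications differ, to first order, only through the set of observations they contain. The condition $\theta<\rho$ cannot be relaxed.

**Proposition 2.** *Assume (A1–3) and $\theta>\rho$. For any $\mu\ge0$, $\operatorname{sign}(\hat w^1_{\mathbf J})\ne\mathbf s_{\mathbf J}$ with probability tending to one. If $\mathbf Q=I$, then $\hat w^1$ omits a relevant variable with probability tending to one.*

## 3 Bolasso: The Number of Replications

Let $J_k$ be the support of $\hat w^k$, let $J=\bigcap_{k\le m}J_k$, and let $F=|J\setminus\mathbf J|$ be the number of false selections. *Consistent* means $\mathbb P(J=\mathbf J)\to1$. We first assume a strict consistency condition.

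**(A5)** For some $\kappa_0\in[0,1)$, we have $\kappa\le\kappa_0$ and $r\le p^{(1-\kappa_0)^2}$.

For $\mathbf Q=I$, this always holds with $\kappa_0=0$.

**Proposition 3 (fixed $m$).** *Assume (A1–5) and $\theta<\rho$. Fix $m$ and let*
$$\psi_m=\alpha-\frac{(\alpha-1)\,m}{1+(m-1)\rho}.$$
*If $\psi_m<0$, the Bolasso is consistent. If $\psi_m>0$, then $F=n^{\psi_m+o(1)}$.*

The inequality $\psi_m<0$ is equivalent to $m(\alpha-e^c)>\alpha$. For the ordinary bootstrap, a bounded number of replications therefore suffices if and only if $\alpha>e$, and the threshold is $\alpha/(\alpha-e)$. It depends on none of $\mathbf Q$, $\mathbf w$ and $\sigma$.

**Proposition 4 (growing $m$).** *Assume (A1–5), $\theta<\rho$, $m\to\infty$ and $\log m/\log n\to\gamma\in[0,\infty)$. Let $V=\limsup_n\max_j\mathbf\Theta_{jj}$ and*
$$\psi(\gamma)=\alpha-\frac1\rho\Big(\sqrt{\alpha-1}+\sqrt{(1-\rho)\gamma}\Big)^2.$$
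*If $\psi(\gamma)<0$, the Bolasso is consistent. Otherwise $F\le n^{\psi(\gamma)+o(1)}$. If $\psi(V\gamma)>0$, then $F\ge n^{\psi(V\gamma)-o(1)}$.*

For $\alpha\le e^c$, the root of $\psi$ is
$$\gamma^*=\frac{(\sqrt{\rho\alpha}-\sqrt{\alpha-1})^2}{1-\rho}.$$
The Bolasso succeeds for $\gamma>\gamma^*$ and fails for $\gamma<\gamma^*/V$. For independent covariates $V=1$, so the threshold is exact, and it is the worst case among the designs considered.

Bach (2008) also proposes a soft version, which keeps the variables present in 90% of the supports, and leaves its analysis open. For $\alpha<e$, a polynomial number of replications cannot make it consistent.

**Proposition 5 (soft voting).** *Under the assumptions of Proposition 4, keep the variables present in at least $\pi m$ supports, with $\pi\in(0,1)$ fixed. This rule is consistent if $\alpha>e^c$. If $\alpha<e^c$, it makes $n^{\psi(0)+o(1)}$ false selections, where $\psi(0)>0$, whatever $\pi$ and $\gamma$.*

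When the consistency condition fails, the cost is polynomial for every $\alpha$.

**Proposition 6 (without the consistency condition).** *Assume (A1–4), $\theta<\rho$ and $\log m/\log n\to\gamma\in[0,\infty)$.*

*(a) If $j=j_n\notin\mathbf J$ satisfies $\liminf\mathbf v_j^2/\mathbf\Theta_{jj}>(1-\rho)\gamma/(\alpha-1)$, then $\mathbb P(j\in J)\to1$.*

*(b) If $\sqrt{(1-\rho)\gamma}>\sqrt{\rho\alpha}+2K\sqrt{\alpha-1}$, the Bolasso is consistent.*

Finally, working near the critical number of replications loses nothing in signal strength.

**Proposition 7 (weak signals).** *Assume (A1), (A3), $\mathbf Q=I$, $r=n^{o(1)}$, $\mu=0$ and $\alpha\le e^c$. For each $\delta>0$ there is $\gamma>\gamma^*$ such that the Bolasso with $m=\lceil n^\gamma\rceil$ is consistent whenever*
$$\min_{j\in\mathbf J}|\mathbf w_j|\ge(1+\delta)\,\sigma\sqrt{2(\log p)/n}.$$

This is the classical level for exact recovery of very sparse vectors (see, e.g., Ji & Jin, 2012). Here it is reached without knowing or estimating $\sigma$ or $r$.

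## 4 Examples

**Independent covariates.** For $c=1$, Propositions 3 and 4 give the following asymptotic numbers of replications. They are values of the formulas, with rounded exponents, and not simulation results.

| $\alpha$ | $1^+$ | 1.1 | 1.5 | 2 | 3 | 4 | 5 | $>2e$ |
|---|---|---|---|---|---|---|---|---|
| $m$ | $n^{e-1}$ | $n^{0.73}$ | $n^{0.19}$ | $n^{0.04}$ | 11 | 4 | 3 | 2 |

**Observations against replications.** Let $\mathbf Q=I$ and $r\asymp n/\log n$. The sample size threshold of the best tuned Lasso is $2r\log p$ (Wainwright, 2009). By Propositions 2–4, that of the Bolasso is $2r\log(p/n)/\rho$. The ratio of the second to the first is $(\alpha-1)/(\rho\alpha)$, which is below one exactly when $\alpha<e^c$. So, for every $c$, the Bolasso needs fewer observations than the Lasso precisely when it needs polynomially many replications. As $c$ grows, its threshold approaches that of noiseless basis pursuit (Donoho & Tanner, 2009).

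**One confounder.** Following Zhao and Yu (2006), take $\mathbf J=\{1,2\}$ with positive signs and $X_3=\frac23(X_1+X_2)+\frac13Z$, where $Z$ and all columns other than $X_3$ are independent standard Gaussian vectors. Then $\mathbf v_3=-3$ and $\mathbf\Theta_{33}=9$. By Proposition 6(a) with $c=1$, removing this one variable takes at least $(p/n)^{e-o(1)}$ replications.

## 5 Conclusion

In high dimension the Bolasso needs no regularization parameter, and the number of replications it requires undergoes a phase transition at $p=n^e$. Our results are asymptotic on a logarithmic scale and concern Gaussian designs with short-range correlations. They do not decide the boundary cases $\psi_m=0$, $\psi(\gamma)=0$ and $\theta=\rho$. For correlated designs with $\alpha<e$, the critical exponent is determined only up to the factor $V$, and the two bounds of Proposition 6 do not match. It would also be interesting to treat $\mu\asymp\sigma\sqrt{(\log n)/n}$, where the multiplicities $W_i^k$ should start to matter.

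## A Proof of Model Consistency Results

An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$. We write $\tilde o(1)$ for a random quantity that, for each $\delta>0$, is at most $\delta$ in absolute value w.o.p. All such estimates are uniform in $j$ and $k$, so they survive union bounds over variables and replications. The letter $C$ denotes constants. Since $t^2\asymp\log n$, the Gaussian tail bound gives:

**(G)** A conditionally centered Gaussian variable whose conditional variance is $\tilde o(1)$ is $\tilde o(t)$.

### A.1 Optimality Conditions

Fix a replication and drop the index $k$. Let $S=\{i:W_i>0\}$, so that $|S|/n=\rho+\tilde o(1)$. Let $\mathbb R^S\subset\mathbb R^n$ be the space of vectors supported on $S$, and $\Pi$ the projection on it. Put $\lambda=n\mu/t$. A vector $w$ solves (1) if and only if some $u\in\mathbb R^S$ satisfies
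$$y_i-x_i^\top w=\lambda u_i/W_i\quad(i\in S),\qquad X^\top u\in t\,\partial\|w\|_1. \tag{3}$$
For $\mu=0$ this is linear programming duality. The pairs $(w,u)$ are the saddle points of a Lagrangian, so a vector $u$ that certifies one solution certifies all of them.

The first lemma is a form of Gluskin's (1989) bound on the inradius of a Gaussian polytope.

**Lemma 1.** *For every $j$, all $u\in\mathbb R^n$ with $\max_{l\ne j}|X_l^\top u|\le t$ satisfy $\|u\|\le1+\tilde o(1)$.*

*Proof.* Let $U$ be the set of multiples of $\lceil\log n\rceil$ in $\{1,\dots,p\}\setminus\{j\}$. By (A2), $\mathbf Q_{UU}\succeq(1-o(1))I$. By Anderson's (1955) inequality, decreasing the covariance of a centered Gaussian vector increases the probability of a symmetric convex set. So, for a fixed unit vector $u$ and $\delta\in(0,1/2)$,
$$\mathbb P\big(\|X_U^\top u\|_\infty\le(1-\delta)t\big)\le\exp\big(-n^{\alpha-(1-\delta)^2(\alpha-1)+o(1)}\big).$$
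The power of $n$ exceeds one, so we may take a union bound over a $1/n$-net of the sphere of size $(3n)^n$. All columns have norm at most $2\sqrt n$ w.o.p. Hence, w.o.p., $\|X_U^\top u\|_\infty\ge(1-2\delta)t$ for all unit $u$. ∎

We will often use that $\mathbf v^\top z\ge\mathbf r$ for all $z\in\mathcal Z$, by the optimality of $\mathbf z$, and that $g=X\mathbf v/\sqrt{\mathbf r}$ is a standard Gaussian vector.

### A.2 Proof of Proposition 2

Take $u$ as in (3). If the signs on $\mathbf J$ are correct, then $X^\top u\in t\mathcal Z$, so
$$t\sqrt{\mathbf r}\le g^\top u\le\|\Pi g\|\,\|u\|\le\sqrt{\rho n}\,(1+\tilde o(1)).$$
This contradicts $\theta>\rho$. If $\mathbf Q=I$ and $\mathbf J\subset J_1$, then $t\sqrt r=\|X_{\mathbf J}^\top u\|$. The operator norm of $\Pi X_{\mathbf J}$ is $\sqrt{\rho n}(1+\tilde o(1))$ because $r=o(n)$, and we get the same contradiction. ∎

### A.3 Location of the Dual Vector

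From now on $\theta<\rho$. Multiplying $y,\mathbf w,\sigma,\mu$ by a common factor, we may assume $\sigma^2=(\rho-\theta_n)/(\rho^2n)$. Then $\bar\mu=t/(\rho n)$ and $\lambda\to0$. Define
$$\eta=\varepsilon+\bar\mu X\mathbf v\sim N(0,I/(\rho n)),\qquad \bar u=\Pi\eta,$$
so that $\|\bar u\|=1+\tilde o(1)$. Let
$$\mathcal P=\{u\in\mathbb R^S:X^\top u\in t\mathcal Z\},\qquad \mathcal H=\{u\in\mathbb R^S:g^\top u=t\sqrt{\mathbf r}\},$$
and let $\mathcal P_j\supset\mathcal P$ be obtained by dropping the constraint on $X_j^\top u$.

We use Gordon's (1988) inequality in the form of Thrampoulidis et al. (2014, Theorem II.1(i)). For compact sets $\mathcal X,\mathcal U$, a continuous function $\varphi$, a standard Gaussian matrix $G$ and independent standard Gaussian vectors $h,h'$,
$$\mathbb P\Big(\min_{x\in\mathcal X}\max_{u\in\mathcal U}\,[u^\top Gx+\varphi(x)]<0\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal X}\max_{u\in\mathcal U}\,[\|x\|h^\top u+\|u\|h'^\top x+\varphi(x)]\le0\Big).$$

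**Lemma 2.** *$\mathcal P\cap\mathcal H$ is nonempty w.o.p., and its distance to $\bar u$ is $\tilde o(1)$.*

*Proof.* We have $\|\Pi g\|^2=n(\rho+\tilde o(1))$ and
$$g^\top\bar u=g^\top\Pi\varepsilon+\bar\mu\sqrt{\mathbf r}\,\|\Pi g\|^2=t\sqrt{\mathbf r}+\tilde o(\sqrt n).$$
So the projection $u_1$ of $\bar u$ on $\mathcal H$ is within $\tilde o(1)$ of $\bar u$. The point $u_2$ of least norm in $\mathcal H$ has $\|u_2\|^2=\theta/\rho+\tilde o(1)$. Fix $\epsilon\in(0,1)$ and put
$$u_0=(1-\epsilon)u_1+\epsilon u_2,\qquad \delta=\epsilon(1-\sqrt{\theta/\rho})/3 .$$
Then w.o.p. $\|u_0\|\le1-2\delta$ and $\|u_0-\bar u\|\le3\epsilon$. It suffices to show that $\mathcal U=\{u\in\mathcal H:\|u-u_0\|\le\delta\}$ meets $\mathcal P$ w.o.p.

Condition on $(S,\varepsilon,g)$. We can write $X=g\mathbf z^\top/\sqrt{\mathbf r}+G\mathbf Q^{1/2}$, where the rows of $G$ are independent standard Gaussian vectors in $\mathcal E=(\mathbf Q^{1/2}\mathbf v)^\perp$. A point $u\in\mathcal H$ belongs to $\mathcal P$ if and only if $G^\top u$ belongs to the compact convex set
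$$\mathcal T=\{b\in\mathcal E:t\mathbf z+\mathbf Q^{1/2}b\in t\mathcal Z\}.$$
If $G^\top\mathcal U$ and $\mathcal T$ are disjoint, a unit vector of $\mathcal E$ separates them strictly. Apply Gordon's inequality with $\mathcal X$ the unit sphere of $\mathcal E$ and $\varphi(x)=-\min_{b\in\mathcal T}x^\top b$. The probability that the two sets are disjoint is at most
$$2\,\mathbb P\Big(\max_{u\in\mathcal U}h^\top u\le\max_{0\le a\le1-\delta}\operatorname{dist}(ah',\mathcal T)\Big). \tag{4}$$
The left side of this event is at least $\delta\sqrt{\rho n}/2$ w.o.p.

For the right side, let $L=\{l:|\mathbf z_l|>\delta\}$. This set contains $\mathbf J$ and the support of $\mathbf v$, and $|L|\le C\mathbf r/\delta^2=o(n)$. Let $\phi=\mathbf Q^{1/2}h'$, whose entries have variance at most one. Let $\phi'$ be zero on $L$, and equal to $\phi$ clipped to $[-t,t]$ elsewhere. Then $a\mathbf Q^{-1/2}\phi'\in\mathcal T$ for $0\le a\le1-\delta$, so the distances in (4) are at most $\sqrt K\|\phi-\phi'\|$. Moreover,
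$$\mathbb E\|\phi-\phi'\|^2\le|L|+Cp\,e^{-t^2/2}/t^3=o(n).$$
Since $\|\phi-\phi'\|$ is a $C$-Lipschitz function of $h'$, Gaussian concentration shows that it is $\tilde o(\sqrt n)$. So the event in (4) fails w.o.p. ∎

**Lemma 3.** *Uniformly over $j$ and $u\in\mathcal P_j$,*
$$\varepsilon^\top u\le\max_{u'\in\mathcal P}\varepsilon^\top u'-\tfrac12\|u-\bar u\|^2+\tilde o(1).$$

*Proof.* For $u\in\mathbb R^S$, we have $\varepsilon^\top u=\bar u^\top u-\bar\mu\,\mathbf v^\top X^\top u$. On $\mathcal H$, the subtracted term equals $\theta_n/\rho$. So Lemma 2 gives $\max_{\mathcal P}\varepsilon^\top u'\ge1-\theta_n/\rho-\tilde o(1)$.

For $u\in\mathcal P_j$, Lemma 1 gives $\|u\|\le1+\tilde o(1)$. Thus $X^\top u$ lies in $t\mathcal Z$ after its $j$-th entry is changed by at most $C\sqrt n$. As $|\mathbf v_j|\le K$, we get $\bar\mu\,\mathbf v^\top X^\top u\ge\theta_n/\rho-\tilde o(1)$. Finally, $\bar u^\top u\le1-\frac12\|u-\bar u\|^2+\tilde o(1)$. ∎

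### A.4 Proof of Proposition 1

**(a) The coupling.** Let $\eta'$ be an independent copy of $\eta$, and put $\tilde X=X-t(\eta-\eta')\mathbf z^\top$. Since $\operatorname{Cov}(x_i,\eta_i)=t\mathbf z\operatorname{Var}(\eta_i)$, the matrix $X-t\eta\mathbf z^\top$ is independent of $\eta$. So $\tilde X$ has the law of $X$ and is independent of $\eta$.

Generate each replication from its own infinite sequence of uniform indices. Let $B_i$ indicate that $i$ occurs among the first $N$ of them, where $N$ is an independent Poisson variable with mean $cn$. The $B_i$ are i.i.d. Bernoulli$(\rho)$. W.o.p. they differ from the indicator of $S$ in at most $\sqrt n\log n$ places, and $\max_i\eta_i^2\le(\log n)^2/n$. By (G), $\tilde X^\top\bar u/t=\tau+\tilde o(1)$ in sup-norm. As $(\eta-\eta')^\top\bar u=1+\tilde o(1)$,
$$\|X^\top\bar u/t-\tau-\mathbf z\|_\infty=\tilde o(1). \tag{5}$$
The entries of $\tau^k$ are conditionally Gaussian with variance $(1+\tilde o(1))/t^2$. So, for a large constant $M$, the event $\max_k\|\tau^k\|_\infty\le M$ has probability tending to one.

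**(b) The problem with known signs.** Let $f(u)=\varepsilon^\top u-\frac\lambda2\sum_{i\in S}u_i^2/W_i$. By Lemmas 1 and 2, w.o.p. $f$ attains its maximum on the polytope $\mathcal P$. A maximizer $\hat u$ and its Lagrange multipliers $\bar\mu\hat\Delta$ satisfy
$$(\varepsilon-\bar\mu X\hat\Delta)_i=\lambda\hat u_i/W_i\ \ (i\in S),\qquad \hat z:=X^\top\hat u/t\in\mathcal Z,\qquad \hat z^\top\hat\Delta=\Omega(\hat\Delta). \tag{6}$$
Consider any solution of (6). Then $\hat u$ maximizes $f(u)-\bar\mu\hat\Delta^\top X^\top u$ on $\mathbb R^S$. It also maximizes $\sum_{l\ne j}\hat\Delta_lX_l^\top u$ on $\mathcal P_j$. Therefore
$$\hat u\ \text{ maximizes }\ f(u)-\bar\mu\hat\Delta_jX_j^\top u\ \text{ on }\mathcal P_j. \tag{7}$$

**(c) Freezing one coordinate.** As in analyses of the debiased Lasso (Javanmard & Montanari, 2018; Bellec & Zhang, 2023), we isolate the part of $X_j$ that is independent of the other columns $X_{-j}$. Write $X_j=\zeta+\chi$, with $\zeta=X\mathbf\Theta\mathsf e_j/\mathbf\Theta_{jj}$. Then $\zeta\sim N(0,I/\mathbf\Theta_{jj})$ is independent of $X_{-j}$, and $1\le\mathbf\Theta_{jj}\le K$. The vector $\chi$ is a combination of the other columns, and $\mathbf\Theta_{jj}|\chi^\top u|\le Kt$ on $\mathcal P_j$.

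For fixed reals $a,a'$, let $u_{a,a'}$ be the least-norm maximizer on $\mathcal P_j$ of
$$f(u)-\bar\mu(a\zeta+a'\chi)^\top u,$$
or zero if there is none. On $\mathcal P_j$, this objective is uniformly within $\tilde o(1)$ of $\varepsilon^\top u$. By Lemma 3, $\|u_{a,a'}-\bar u\|=\tilde o(1)$.

Let $\mathcal F$ be generated by $W$, $X_{-j}$ and $\varepsilon-\bar\mu a\zeta$. Both $u_{a,a'}$ and $\bar u-\bar\mu(a+\mathbf v_j)\Pi\zeta$ are $\mathcal F$-measurable, and their difference $d$ has norm $\tilde o(1)$. Given $\mathcal F$, the vector $\zeta$ is Gaussian with covariance at most $I$. Its conditional mean is $\varepsilon-\bar\mu a\zeta$ times a scalar bounded by $\bar\mu|a|/\sigma^2=O(t)$, so it has norm $O(t)$ w.o.p. By (G), $\zeta^\top d=\tilde o(t)$. Using (5) and $\bar\mu\mathbf\Theta_{jj}\|\Pi\zeta\|^2/t=1+\tilde o(1)$, we obtain
$$\mathbf\Theta_{jj}\,\zeta^\top u_{a,a'}/t=(\mathbf\Theta\tau)_j-a+\tilde o(1). \tag{8}$$

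**(d) Comparison.** Put $\hat a=\hat\Delta_j$ and $a_0=(\mathbf\Theta(\tau-\hat z))_j$. Adding the optimality inequalities of $\hat u$, from (7), and of $u_{a,a'}$ gives
$$\big[(\hat a-a)\zeta+(\hat a-a')\chi\big]^\top(\hat u-u_{a,a'})\le0.$$
Since $\mathbf\Theta_{jj}\zeta^\top\hat u/t=(\mathbf\Theta\hat z)_j$, (8) yields
$$(\hat a-a)\big(a-a_0+\tilde o(1)\big)\le2K|\hat a-a'|, \tag{9}$$
simultaneously for all $(a,a')$ in any fixed finite set.

On the event in (a), $|a_0|\le K(M+1)$. Taking $a=a'=\pm A$ with $A=K(M+3)+2$ shows that $|\hat a|\le A$. Next, use a grid of mesh $\delta^2$ in $[-A,A]^2$. Choose $a'$ nearest to $\hat a$, and $a$ nearest to $(\hat a+a_0)/2$. Then (9) gives $|\hat a-a_0|\le C\delta$.

Thus $\hat\Delta-\mathbf\Theta(\tau-\hat z)$ is $\tilde o(1)$ in sup-norm on that event. The rows of $\mathbf Q$ have bounded $\ell_1$-norm, so the same is true of $q-\tau$, where $q=\mathbf Q\hat\Delta+\hat z$. By (2) and (6), $\hat\Delta=\Delta(q)$.

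**(e) Back to the Lasso.** By (A4) and $\|\hat\Delta\|_\infty\le A$,
$$\bar\mu|\hat\Delta_j|<|\mathbf w_j|\qquad(j\in\mathbf J). \tag{10}$$
So $\mathbf w+\bar\mu\hat\Delta$ has the correct signs on $\mathbf J$, and it satisfies (3) with $\hat u$. Any other solution $w$ of (1) is certified by the same $\hat u$. Hence $(w-\mathbf w)/\bar\mu$ also solves (6), and steps (b)–(d) apply to it. A union bound over $j$ and $k$ concludes. ∎

### A.5 Locality and Deviation Inequalities

Fix an integer $R\ge1$. The *window* of $j$ is $I=\{l:|l-j|\le R\}$, and we put $|b|_j=(b_I^\top\mathbf Q_{II}^{-1}b_I)^{1/2}$. Note that $|\mathbf Q\mathsf e_j|_j=1$ and $|b|_j\le\|b\|_{\mathbf\Theta}$.

**Lemma 4.** *Let $M\ge1$, and suppose that $\|q\|_\infty$, $\|q'\|_\infty$ and $|q-q'|_j$ are at most $M$. Then, with $C$ depending only on $K$,*
$$|z_j(q)-z_j(q')|\le|q-q'|_j+CM/\sqrt R,$$
$$|\Delta_j(q)-\Delta_j(q')|\le\sqrt{\mathbf\Theta_{jj}}\,|q-q'|_j+CM/\sqrt R.$$

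*Proof.* Suppose first that $q=q'$ on $I$. Let $d=\Delta(q)-\Delta(q')$, so that $\|d\|_\infty\le CM$ by (2). For $l\in I$, we have $(\mathbf Qd)_l=z_l(q')-z_l(q)$, and so $d_l(\mathbf Qd)_l\le0$ by monotonicity of subdifferentials.

We use the IMS localization identity (Cycon et al., 1987). With $\omega_l=(1-|l-j|/R)_+$ and $\omega d$ the entrywise product,
$$0\ge\sum_l\omega_l^2d_l(\mathbf Qd)_l=(\omega d)^\top\mathbf Q(\omega d)+\tfrac12\sum_{l,i}\mathbf Q_{li}(\omega_l-\omega_i)^2d_ld_i.$$
Since $\sum_l(\omega_l-\omega_{l+h})^2\le2h^2/R$, (A2) gives $\|\omega d\|^2\le CM^2/R$. This bounds $|d_j|$. It also gives
$$|(\mathbf Qd)_j|\le C\|\omega d\|+CM\sum_l|\mathbf Q_{jl}|(1-\omega_l)\le CM/\sqrt R.$$

In general, let $b=\mathbf Q_{\cdot I}\mathbf Q_{II}^{-1}(q-q')_I$. Then $q'+b=q$ on $I$, and $\|b\|_\infty\le\|b\|_{\mathbf\Theta}=|q-q'|_j$. The first case compares $q$ with $q'+b$. To compare $q'+b$ with $q'$, note that the projection $z(\cdot)$ and its complement $\mathbf Q\Delta(\cdot)$ are 1-Lipschitz for $\|\cdot\|_{\mathbf\Theta}$. Conclude with the inequalities $|x_j|\le\|x\|_{\mathbf\Theta}$ and $|(\mathbf\Theta x)_j|\le\sqrt{\mathbf\Theta_{jj}}\|x\|_{\mathbf\Theta}$. ∎

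Below, we first fix a large $M$, then a small $\delta$, and then a large $R$. By Proposition 1 and Lemma 4, the following rules hold with probability tending to one, for all $k\le m$ and $j\notin\mathbf J$.

**(R1)** If $j\in J_k$, then $|\tau^k|_j\ge1-|\mathbf z_j|-\delta$.

**(R2)** If $I\cap\mathbf J=\emptyset$, $1\le a\le M-1$ and $\sqrt{\mathbf\Theta_{jj}}\,|\tau^k-a\mathbf Q\mathsf e_j|_j\le a-1-\delta$, then $j\in J_k$.

For (R1), use $|z_j(q^k)|=1$ and compare with $q'=0$. For (R2), let $z'$ equal $\mathbf Q\mathsf e_j$ on $I$ and $\mathbf s$ elsewhere, and compare with $q'=(a-1)\mathbf Q\mathsf e_j+z'$. By (2), $\Delta(q')=(a-1)\mathsf e_j$.

Next, write $\tau^k=\bar\tau+\xi^k$, where $\bar\tau=\rho\tilde X^\top\eta/t$. Given $\eta$, the common part $\bar\tau$ is centered Gaussian with covariance $(\rho+\tilde o(1))\mathbf Q/t^2$. Given $(\tilde X,\eta)$, the $\xi^k$ are i.i.d. When $\log m/\log n\to\gamma$, put
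$$\Lambda=p/n=e^{t^2/2},\qquad \beta=\sqrt{(1-\rho)\gamma/(\alpha-1)}.$$

**Lemma 5.** *Fix $R$ and $\delta>0$. There is $\epsilon>0$ such that, w.o.p., for all $j$:*

*(i) if $m\to\infty$, every $b$ with $|b|_j\le\beta$ satisfies $|\xi^k-b|_j\le\delta$ for some $k\le m$;*

*(ii) $\mathbb P(\max_{k\le m}|\xi^k|_j>\beta+\delta\mid\tilde X,\eta)\le n^{-\epsilon}$.*

*Proof.* W.o.p., $\max_{i,l}|\eta_i\tilde X_{il}|\le n^{-1/2}(\log n)^2$. By Bernstein's inequality, $\rho\sum_i\eta_i^2\tilde x_{i,I}\tilde x_{i,I}^\top=\mathbf Q_{II}+\tilde o(1)$ for all windows. Condition on such $(\tilde X,\eta)$, and let $Y=\mathbf Q_{II}^{-1/2}\xi^1_I$. Expanding the Bernoulli cumulant generating functions to second order gives, for each fixed vector $x$,
$$t^{-2}\log\mathbb E\,e^{t^2x^\top Y}\to(1-\rho)\|x\|^2/2.$$
By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), if $\mathcal A$ is a ball or the complement of a ball, then
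$$\mathbb P(Y\in\mathcal A)=\Lambda^{-\inf_{x\in\mathcal A}\|x\|^2/(1-\rho)+o(1)}.$$
This holds along any sequence of such data and windows, hence uniformly.

Since $m=\Lambda^{\beta^2/(1-\rho)+o(1)}$, a union bound proves (ii). For (i) with $\gamma>0$, cover the ball of radius $\beta$ by finitely many balls of radius $\delta/2$ centered in it. Each has probability at least $n^{\epsilon}/m$, so all replications miss it with probability at most $\exp(-n^\epsilon)$. If $\gamma=0$, all replications miss the ball of radius $\delta$ around zero with probability at most $n^{-\epsilon m}$. ∎

**Independent windows.** Let $\mathcal G$ be the set of multiples of $\lceil\log n\rceil$ whose windows avoid $\mathbf J$. Then $|\mathcal G|=n^{\alpha+o(1)}$. Let $U$ be the union of these windows, and $\mathbf Q^\oplus$ the block-diagonal part of $\mathbf Q_{UU}$. By (A2), $\mathbf Q_{UU}-\mathbf Q^\oplus\to0$ in operator norm. The matrix $\tilde X_U\mathbf Q_{UU}^{-1/2}(\mathbf Q^\oplus)^{1/2}$ has independent blocks of columns, and its entries differ from those of $\tilde X_U$ by Gaussian variables of variance $o(1)$. By (G), substituting it for $\tilde X_U$ changes $\tau^k_U$ and $\bar\tau_U$ by $\tilde o(1)$ in sup-norm. We use this substitution in the lower bounds.

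### A.6 Proof of Proposition 3

By Proposition 1, $\mathbf J\subset J$ with probability tending to one. Condition on $\eta$ and $B$. The vectors $\mathbf Q_{II}^{-1/2}\tau_I^k$, $k\le m$, are jointly centered Gaussian with covariance $t^{-2}\,\Gamma\otimes I$, where
$$\Gamma_{kk'}=\sum_iB_i^kB_i^{k'}\eta_i^2,\qquad \Gamma=(1-\rho)I_m+\rho\mathbf 1\mathbf 1^\top+\tilde o(1).$$
The limiting matrix has largest eigenvalue $1+(m-1)\rho$, with eigenvector $\mathbf 1$. Put $E=m/(1+(m-1)\rho)$, so that $\psi_m=\alpha-(\alpha-1)E$.

**(a) Upper bound.** For fixed $d>0$, the chi-square tail bound gives
$$\mathbb P\big(\min_k|\tau^k|_j\ge d\big)\le\Lambda^{-d^2E+o(1)}.$$
Only $O(r)$ variables have $|\mathbf z_j|>\delta$, and the irrelevant ones among them have $|\mathbf z_j|\le\kappa_0$. By (A5), the expected number of $j\notin\mathbf J$ that satisfy the conclusion of (R1) for all $k$ is at most
$$p\,\Lambda^{-E+O(\delta)}+O(r)\,\Lambda^{-(1-\kappa_0)^2E+O(\delta)}\le n^{\psi_m+O(\delta)}+n^{(1-\kappa_0)^2\psi_m+O(\delta)}. \tag{11}$$
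Markov's inequality gives consistency if $\psi_m<0$, and $F\le n^{\psi_m+o(1)}$ otherwise.

**(b) Lower bound.** Let $a=1+2\delta$. After the substitution, the events
$$\sqrt K\max_k|\tau^k-a\mathbf Q\mathsf e_j|_j\le\delta/2,\qquad j\in\mathcal G,$$
are conditionally independent. Integrating the Gaussian density near the center of this set shows that each has probability at least $\Lambda^{-a^2E+o(1)}$. If $\psi_m>0$, Chernoff's bound shows that at least $n^{\psi_m-O(\delta)}$ of them occur. By (R2), the corresponding variables belong to $J$. ∎

### A.7 Proof of Proposition 4

**(a) Upper bound.** Let $j\notin\mathbf J$ and $d=1-|\mathbf z_j|\ge1-\kappa_0$, and take $3\delta<1-\kappa_0$. Suppose that $|\bar\tau|_j\le d+\beta-3\delta$. Apply Lemma 5(i) with $b=-\min(1,\beta/|\bar\tau|_j)\,\bar\tau$. Some replication then has $|\tau^k|_j\le d-2\delta$, and it drops $j$ by (R1).

So $j\in J$ requires $|\bar\tau|_j>d+\beta-3\delta$, an event of probability at most $\Lambda^{-(d+\beta-3\delta)^2/\rho+o(1)}$. Now $d+\beta\ge d(1+\beta)$, and $\psi(\gamma)=\alpha-(\alpha-1)(1+\beta)^2/\rho$. Therefore (11) holds with $E=(1+\beta)^2/\rho$ and with $\psi(\gamma)$ in place of $\psi_m$. We conclude as before.

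**(b) Lower bound.** Let $a=1+\sqrt V(\beta+4\delta)+\delta$. Call $j\in\mathcal G$ a *candidate* if $|\bar\tau-a\mathbf Q\mathsf e_j|_j\le2\delta$. Suppose that $\psi(V\gamma)>0$. By the substitution and Chernoff's bound, with probability tending to one the number of candidates is at least
$$n^{\alpha-(\alpha-1)a^2/\rho-o(1)}=n^{\psi(V\gamma)-O(\delta)}.$$
The set of candidates is determined by $(\tilde X,\eta)$. By Lemma 5(ii) and Markov's inequality, with probability tending to one at least half of them satisfy $\max_k|\xi^k|_j\le\beta+\delta$. By (R2), these belong to $J$. ∎

### A.8 Proofs of Propositions 5–7

**Proposition 5.** The relevant variables belong to all supports, by Proposition 1. Fix $m_0$. If an irrelevant variable is kept, then for large $m$ it satisfies the conclusion of (R1) throughout at least a fraction $(\pi/2)^{m_0}$ of the subsets of $m_0$ replications. The expected number of such variables is at most $(2/\pi)^{m_0}$ times the bound (11) for $m_0$ replications. Since $\psi_{m_0}\to\psi(0)$ as $m_0\to\infty$, and $\psi(0)<0$ exactly when $\alpha>e^c$, this proves consistency and the upper bound.

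For the lower bound, take the candidates of Section A.7(b) with $\beta=0$. By Lemma 5(ii) for a single replication, $\mathbb P(|\xi^k|_j>\delta\mid\tilde X,\eta)\le n^{-\epsilon}$. By Markov's inequality, with conditional probability $1-o(1)$, a given candidate has $|\xi^k|_j\le\delta$ for at least $\pi m$ values of $k$. By Markov's inequality again and (R2), at least half of the candidates are kept with probability tending to one. ∎

**Proposition 6.** (a) For a single variable, $|\bar\tau|_j\to0$ in probability. Apply Lemma 5(ii), and Lemma 4 with $q'=0$. With probability tending to one, for all $k$,
$$|\Delta_j(q^k)+\mathbf v_j|\le\sqrt{\mathbf\Theta_{jj}}\,\beta+O(\delta).$$
For small $\delta$ the right side is below $|\mathbf v_j|$, so $j\in J_k$ for all $k$.

(b) For $j\notin\mathbf J$, let $q'=\mathbf v_j\mathbf Q\mathsf e_j-\mathbf z_j\mathsf e_j$. By (2), $\Delta(q')=-\mathbf v+\mathbf v_j\mathsf e_j$ and $z(q')=\mathbf z-\mathbf z_j\mathsf e_j$. So $z_j(q')=0$, and $|q'|_j\le2K$. By a union bound, $\max_j|\bar\tau|_j\le\sqrt{\rho\alpha/(\alpha-1)}+\delta$ with probability tending to one. For small $\delta$, the hypothesis on $\gamma$ then gives $|q'-\bar\tau|_j\le\beta$. By Lemma 5(i), some replication has $|\tau^k-q'|_j\le\delta$. Lemma 4 gives $|z_j(q^k)|<1$, so $j\notin J_k$. ∎

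**Proposition 7.** The lower bound on the signal in (A4) was used only to obtain (10). For $\mathbf Q=I$ and $j\in\mathbf J$, the solution of (6) is $\hat\Delta_j=q_j^k-\mathbf s_j$. Since $r=n^{o(1)}$, we have $\max_{j\in\mathbf J}|\bar\tau_j|\to0$ in probability, and Lemma 5(ii) allows a union bound over $\mathbf J$. Hence, uniformly in $j\in\mathbf J$ and $k\le m$,
$$\bar\mu|\hat\Delta_j|\le\bar\mu(1+\beta+o_{\mathbb P}(1))=(1+o_{\mathbb P}(1))\,\sigma\sqrt{2(\alpha-\psi(\gamma))(\log n)/n}.$$
Choose $\gamma>\gamma^*$ such that $\alpha-\psi(\gamma)<(1+\delta)^2\alpha$, which is possible because $\psi(\gamma^*)=0$. Then (10) holds with probability tending to one, and the proof of Proposition 4 applies. ∎
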